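# The sets of limiting and marginal derivatives of the analytic center solution over all normalized weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear program that satisfies the primal and dual Slater conditions, the limiting and marginal derivatives of the weighted analytic center solution stay bounded over all normalized weights. We ask what sets these derivatives form. We show that every nonempty compact convex semialgebraic set is the closure of a linear image of the set of marginal derivatives of some program. The same holds for limiting derivatives if the set contains the origin. For rational data, the best uniform bounds in the maximum norm can be any positive real algebraic number, and deciding whether they exceed a given rational is complete for the existential theory of the reals.

*Keywords:* Analytic central path; Sensitivity analysis; Weighted least squares; Existential theory of the reals

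## 1. Introduction

Let $A$ be a real $m\times n$ matrix of rank $m$, and form the pair of linear programs

$$\text{(LP)}\quad \min\{cx: Ax=b,\ x\ge0\},\qquad\qquad \text{(LD)}\quad \max\{yb: yA+s=c,\ s\ge0\}.$$

We assume throughout that $b$ is *admissible*, meaning that there are feasible points with $x>0$ and $s>0$. For $\omega\in\mathbb R^n_{++}$ and $\mu>0$, exactly one feasible triple satisfies $x_is_i=\mu\omega_i$ for all $i$. These triples form the *omega central path*. Their limit $(x^*(b,\omega),y^*(b,\omega),s^*(b,\omega))$ as $\mu\to0^+$ is the *omega analytic center solution*.

The support $B$ of $x^*$ and its complement $N$ do not depend on $\omega$. The point $x^*$ maximizes $\sum_B\omega_i\ln x_i$ over the primal optimal face, and $s^*$ maximizes $\sum_N\omega_i\ln s_i$ over the dual optimal face.

The *limiting derivative* $D_{\mu^+}x^*(b,\omega)$ is the limit of $dx/d\mu$ as $\mu\to0^+$. With $S^*_N$ the diagonal matrix of $s^*_N$, it is given by [1,6]

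$$D_{\mu^+}x_N^*=(S_N^*)^{-1}\omega_N,\qquad D_{\mu^+}x_B^*=\operatorname{argmin}\Big\{\sum_{i\in B}\omega_i\Big(\frac{z_i}{x_i^*}\Big)^2: A_Bz=-A_ND_{\mu^+}x_N^*\Big\}.\tag{1}$$

For a direction $\delta b$, put $b_\rho=b+\rho\,\delta b$. The *marginal derivative* $D_{\rho^+}x^*(b,\omega)$ is the right derivative of $x^*(b_\rho,\omega)$ at $\rho=0$; see Holder et al. [9]. The objects of this paper are the sets

$$\mathcal L=\{D_{\mu^+}x^*(b,\omega):\omega>0,\ \|\omega\|=1\},\qquad \mathcal M=\{D_{\rho^+}x^*(b,\omega):\omega>0,\ \|\omega\|=1\},$$

where $\|\cdot\|$ is the Euclidean norm.

Holder and Caron [8] proved that both sets are bounded. They replace the scaling $\omega_i/(x_i^*)^2$ in (1) by an arbitrary positive scaling and apply a bound of Stewart [16]. Arbitrary scalings are well understood. Ben-Tal and Teboulle [3] showed that a weighted least squares solution of a system of full column rank is a convex combination of the solutions of its nonsingular square subsystems. O'Leary [12] expressed Stewart's bound as a maximum over finitely many submatrices, and Tunçel [17] showed that it is NP-hard to approximate.

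For a fixed right-hand side, however, only some scalings come from weights. We show that this restriction destroys the polyhedral description. The results are universality theorems in the tradition of Mnëv [11].

In Section 2, a program is constructed whose marginal derivatives evaluate a given polynomial. In Sections 3 and 4, it is used to determine which sets are closed convex hulls of linear images of $\mathcal M$ and, for $b\ne0$, of $\mathcal L$. In Section 5, the possible values and the complexity of the best bounds are found for rational data and the maximum norm.

## 2. The marginal derivatives of a network program

A *system* is a list of constraints $x_j=\beta_j+\rho\gamma_j+F_jz\ge0$, $j=1,\dots,n$, whose solution set at $\rho=0$ is bounded and contains a point with $x>0$. Choose $A$ of full row rank with $\operatorname{null}(A)=\operatorname{col}(F)$, and set $b=A\beta$, $\delta b=A\gamma$ and $c=0$. Boundedness implies that $F$ has full column rank and that $\operatorname{row}(A)$ contains a positive vector. Hence $b$ is admissible and nonzero, and $x^*(b_\rho,\omega)$ is the vector of slacks at the maximizer of $\sum_j\omega_j\ln x_j$. This maximizer is analytic in $\rho$ near $0$.

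A prime denotes the derivative at $\rho=0$, so the marginal derivative is $x'=\gamma+Fz'$. With $H_j=\omega_j/x_j^2$, the optimality condition and its derivative are

$$\sum_jH_jx_jF_j=0,\qquad \sum_jH_jx_j'F_j=0.\tag{2}$$

Thus $z$ minimizes $\sum_jH_j(\beta_j+F_jz)^2$, and $z'$ minimizes $\sum_jH_j(\gamma_j+F_jz')^2$. Conversely, if $H>0$ and the first minimizer has $x>0$, then the two minimizers are the center and its derivative for weights proportional to $H_jx_j^2$.

The first lemma produces derivatives by separating the scales of the weights, as in the layered least squares of Vavasis and Ye [18].

**Lemma 1.** *Let $\bar z$ have positive slacks $\bar x$ at $\rho=0$. Suppose that each variable $z_k$ is assigned a pair of constraints in which it has coefficients $1$ and $-1$, and in which no later variable appears. Let $\bar z'$ be the vector for which $\bar x'=\gamma+F\bar z'$ satisfies $\bar x_i'/\bar x_i=\bar x_j'/\bar x_j$ for every assigned pair $\{i,j\}$. Then $z'\to\bar z'$ along a sequence of weights.*

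**Proof.** Set $H_j=\varepsilon^k/\bar x_j$ on the $k$th pair and $H_j=\varepsilon^n$ on the unassigned constraints. There are fewer than $n$ variables. Divide the $k$th component of each equation in (2) by $\varepsilon^k$ and let $\varepsilon\to0$. The equations converge to

$$x_i/\bar x_i=x_j/\bar x_j,\qquad x_i'/\bar x_i=x_j'/\bar x_j$$

for the assigned pairs. These linear systems are triangular with nonzero diagonal, and their solutions are $\bar z$ and $\bar z'$. So the two minimizers converge to $\bar z$ and $\bar z'$. In particular $x>0$ for small $\varepsilon$, and $H$ comes from a weight. $\square$

Fix positive integers $\nu$ and $d$. A *word* $w$ is a sequence of $|w|$ letters, $1\le|w|\le d$, taken from $u_1,1-u_1,\dots,u_\nu,1-u_\nu$. The product of its letters is $w(u)$.

The *network* is the following system, in which $\tau=\tau_0+\rho$ for a fixed $\tau_0\in[0,1]$. It has variables $g,a_1,\dots,a_\nu$, subject to

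$$0\le g\le1,\quad -2\le g-\tau\le2,\qquad 0\le a_i\le1,\quad -2\le a_i+\tau\le2.\tag{3}$$

Each word has its own *chain* of variables $v_1,\dots,v_{2|w|+1}$, the last of which is also written $v_w$. With $v_0=g$, the chain is subject to

$$0\le v_k\le\ell_k,\qquad v_{k-1}+v_k\le C_k,\qquad k=1,\dots,2|w|+1.\tag{4}$$

Here $C_k=2$ for odd $k$, $\ell_{2|w|+1}=1$, and

$$(\ell_{2r-1},\ \ell_{2r},\ C_{2r})=\begin{cases}(1,\ a_i,\ 3)&\text{if the $r$th letter is }u_i,\\ (1-a_i,\ a_i,\ 1)&\text{if the $r$th letter is }1-u_i.\end{cases}$$

At $\rho=0$, all slacks are positive at the points

$$a\in(0,1)^\nu,\qquad g=1-\varepsilon,\qquad v_k=(1-\varepsilon)\ell_k,\qquad 0<\varepsilon<1.\tag{5}$$

At any point with positive slacks, define

$$u_i=\frac{a_i}{2-a_i},\qquad \varphi(g)=1,\qquad \varphi(v_k)=\varphi(v_{k-1})\,\frac{v_k}{C_k-v_{k-1}}.$$

Then $\varphi$ is positive and strictly decreasing along each chain. The product $\varphi(v_w)$ is increasing in $g$ and in every $v_k$. When $g=1$ and $v_k=\ell_k$, it is the product over the letters of

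$$\frac{\ell_{2r-1}}{C_{2r}-\ell_{2r-1}}\cdot\frac{a_i}{2-a_i}.$$

This factor is $u_i/2$ for the letter $u_i$, and $(1-u_i)/2$ for the letter $1-u_i$. Hence

$$\varphi(v_w)\le2^{-|w|}w(u),\tag{6}$$

and equality is approached at the points (5) as $\varepsilon\to0$.

Let $f$ be a polynomial in $u$ of degree at most $d$, and let $|f|$ be the sum of the absolute values of its nonconstant coefficients. Negative coefficients can be removed with the identity

$$-u_{i_1}\cdots u_{i_k}=-1+\sum_{r=1}^k u_{i_1}\cdots u_{i_{r-1}}(1-u_{i_r}).$$

This device was used for parametric Markov chains by Chonev [5]; see also [10]. It gives

$$f(u)=\kappa_0+\sum_w\kappa_w2^{-|w|}w(u),\qquad \kappa_w\ge0,\qquad \kappa_0\ge f(0)-|f|,\qquad \Lambda:=\sum_w\kappa_w\le2^{d+1}|f|.$$

We call $f$ *nearly constant* if $f(0)>\big(1+2^{d+1}(2\nu+1)\big)|f|$.

Give $g$ and the $a_i$ the sign $\sigma=1$, and give $v_k$ the sign $\sigma=(-1)^k$. The *height* of a variable $v$ is $h(v)=\sigma(v)v'$. Set

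$$L_f=\kappa_0+\sum_w\kappa_wh(v_w)-\Lambda\sum_{i=1}^\nu\big(h(a_i)+1\big).\tag{7}$$

This is the derivative of

$$x_0=1+(\nu+1)\Lambda+(\kappa_0-\nu\Lambda)\rho-\sum_w\kappa_wv_w-\Lambda\sum_ia_i,$$

which is positive on the whole network at $\rho=0$. The *extended network* has the additional constraint $x_0\ge0$, with its own weight.

View each constraint in (3) and (4) as an edge. A constraint on two variables joins them. A constraint on $g-\tau$ joins $g$ to a node of height $1$, and one on $a_i+\tau$ joins $a_i$ to a node of height $-1$. Every other constraint joins its variable to a node of height $0$.

Suppose that $v$ has coefficient $F_{jv}=\pm1$ in constraint $j$, and let $h_j$ be the height at the other end of that edge. Inspection of (3) and (4) gives $x_j'=F_{jv}\sigma(v)(h(v)-h_j)$. The second equation in (2) therefore reads

$$\sum_jH_j\big(h(v)-h_j\big)+\xi q(v)=0\tag{8}$$

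for each variable $v$, where the sum is over the edges at $v$. Here $q(v_w)=\kappa_w$, $q(a_i)=-\Lambda$, and $q=0$ elsewhere. In the extended network $\xi=H_0L_f$. In the network itself we put $H_0=\xi=0$.

The next three lemmas bound $L_f$ from below, bound it from above, and show that the upper bound is sharp. Each applies to both the network and the extended network.

**Lemma 2.** *If $f$ is nearly constant, then $L_f\ge0$ for all weights.*

**Proof.** If $\xi=0$, then (8) makes each height a strictly positive weighted average of its neighbors, one of which has height $0$. So all heights lie in $[-1,1]$, and

$$L_f\ge\kappa_0-(2\nu+1)\Lambda>0.$$

This argument uses only (8), so it holds for any positive $H_j$.

In the extended network, $z'$ minimizes $E+H_0L_f^2$, where $E=\sum_{j\ne0}H_j(x_j')^2$. By the first paragraph, $L_f>0$ at the minimizer of $E$. If $L_f<0$ at $z'$, then the segment between these two points contains a point with $L_f=0$. By convexity, $E$ is no larger there than at $z'$, which contradicts the minimality of $z'$. $\square$

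**Lemma 3.** *Fix the weights, and let $u_i=a_i/(2-a_i)$ at the center. If $\xi\ge0$, then $L_f\le f(u)$.*

**Proof.** We first show that $h(a_i)\ge-1$ for all $i$. Otherwise the set $Z$ of variables of height less than $-1$ contains some $a_i$, and so $\sum_Zq(v)\le\Lambda-\Lambda=0$. Sum (8) over $Z$. The edges inside $Z$ cancel. The edges leaving $Z$ contribute negative terms, and there is at least one of them. The total is negative, a contradiction.

Let $\bar h=\max\{0,h(a_1),\dots,h(a_\nu)\}$. We claim that

$$h\le\varphi+\bar h\quad\text{at $g$ and on every chain.}\tag{9}$$

Suppose not, and let $v$ maximize $h-\varphi$ over these variables. Then $h(v)>\varphi(v)+\bar h$. Since $\varphi$ decreases along chains, every successor of $v$ on a chain has smaller height than $v$.

If $v=g$, then $h(g)>1$ and all neighbors of $g$ are lower than $g$. This contradicts (8).

Let $v=v_k$ with $k\ge1$, and put $\alpha=\varphi(v_k)/v_k>0$. The first equation in (2) gives $\sum_jH_jF_{jv}x_j-H_0x_0q(v)=0$. Subtracting $\alpha$ times this from (8) yields

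$$\sum_jH_j\big[h(v)-h_j-\alpha F_{jv}x_j\big]+(\xi+\alpha H_0x_0)\,q(v)=0.\tag{10}$$

The last term is nonnegative, and the brackets are as follows.

- For $v_k\ge0$, the bracket is $h(v_k)-\varphi(v_k)>0$.
- For $v_k\le\ell_k$, we have $F_{jv}=-1$ and $h_j\le\bar h<h(v)$, so the bracket is positive.
- For the edge to $v_{k+1}$, if there is one, we have $F_{jv}=-1$ and $h_j<h(v)$, so the bracket is positive.
- For the edge to $v_{k-1}$, we have $F_{jv}=-1$ and $\alpha x_j=\varphi(v_{k-1})-\varphi(v_k)$. The bracket is $(h-\varphi)(v_k)-(h-\varphi)(v_{k-1})\ge0$.

This contradicts (10) and proves (9).

The first paragraph gives $\sum_i(h(a_i)+1)\ge\bar h$. Together with (6), (7) and (9), this yields $L_f\le f(u)+\Lambda\bar h-\Lambda\bar h=f(u)$. $\square$

**Lemma 4.** *For each $u\in[0,1]^\nu$, there is a sequence of weights along which $h(a_i)\to-1$ for all $i$ and $h(v_w)\to2^{-|w|}w(u)$ for all $w$. Along this sequence, $L_f\to f(u)$.*

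**Proof.** Apply Lemma 1 at a point (5), listing first $g$, then the $a_i$, and then each chain in order. Assign to $g$ and to each $a_i$ its two constraints that involve $\tau$. This gives $g'=1$ and $a_i'=-1$. Assign to $v_k$ the constraints $v_k\ge0$ and $v_{k-1}+v_k\le C_k$. This gives

$$v_k'=-v_{k-1}'\,\frac{v_k}{C_k-v_{k-1}},$$

that is, $h(v_k)=\varphi(v_k)$. Letting $\varepsilon\to0$ in (5) proves the result for $u\in(0,1)^\nu$. A further limit gives the closed cube. $\square$

The three lemmas combine to give the result of this section.

**Theorem 1.** *For any polynomial $f$, the marginal derivative of the variable $x_0$ of the extended network satisfies*

$$\max\Big\{0,\ \sup_\omega x_0'\Big\}=\max\Big\{0,\ \max_{[0,1]^\nu}f\Big\}.$$

*If $f$ is nearly constant, then $x_0'\ge0$ for all weights.*

**Proof.** Recall that $x_0'=L_f$. Lemma 3 gives $x_0'\le\max f$ whenever $x_0'\ge0$, and Lemma 4 gives $\sup_\omega x_0'\ge\max f$. The last assertion is Lemma 2. $\square$

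## 3. The set of marginal derivatives

The network without $x_0$ does not depend on $f$, so it evaluates several polynomials at once. If $f_1,\dots,f_p$ are nearly constant, then Lemmas 2 and 3 place $(L_{f_1},\dots,L_{f_p})$ in the box between $0$ and $(f_1(u),\dots,f_p(u))$, for one common $u$. The next lemma fits linear images of such boxes inside a convex body so that their corners cover its boundary.

We use the following consequence of resolution of singularities: every compact semialgebraic set is a finite union of sets $\pi(V)$, where $V$ is a compact nonsingular real algebraic set and $\pi$ is a coordinate projection.

To obtain it, write the set as a finite union of sets $\{P_1\ge0,\dots,P_k\ge0\}$ [4, Theorem 2.7.2]. Each of these is a projection of the compact algebraic set $\{P_i=t_i^2,\ i=1,\dots,k\}$. By Hironaka's theorem [7], a compact real algebraic set is the union of an algebraic subset of smaller dimension and the image of a compact nonsingular real algebraic set under a regular map. Induct on the dimension, and replace each map by the projection from its graph.

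**Lemma 5.** *Let $K\subset\mathbb R^p$ be compact, convex and semialgebraic, with $0$ in its interior. There are $p\times p$ matrices $Q^j$ and polynomial maps $f^j:[0,1]^{\nu_j}\to\mathbb R^p$ with nearly constant components, $j=1,\dots,J$, such that*

(a) *$Q^j\lambda\in K$ whenever $0\le\lambda\le f^j(u)$ for some $u\in[0,1]^{\nu_j}$;*

(b) *every point of $\partial K$ equals $Q^jf^j(u)$ for some $j$ and $u$.*

**Proof.** Let $\Gamma$ be the gauge of $K$, and let $R$ be a Lipschitz constant for $\Gamma$. Write $\partial K$ as a finite union of sets $\pi(V)$, and fix $\zeta^0\in V$. By compactness, it suffices to find one pair $(Q,f)$ that satisfies (a) and whose image contains the projection of a neighborhood of $\zeta^0$ in $V$.

Near $\zeta^0$, the set $V$ is the zero set of a polynomial map $P=(P_1,\dots,P_r)$ whose Jacobian has an $r\times r$ minor $\Delta$ with $\Delta(\zeta^0)\ne0$ [4, Section 3.3]. Add a coordinate $t$ and the equation $t\Delta-1=0$. Keep the names $P$ and $\zeta^0$ for the enlarged map and the lifted point. Locally, the projection of the zero set is unchanged.

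The enlarged Jacobian $\partial P$ has the maximal minor $\Delta^2$. By Cramer's rule, there is a polynomial matrix $G$ such that, near $\zeta^0$,

$$(\partial P)\,G=t^2\Delta^2I=\big(1+O(\|P\|)\big)I.$$

Hence the polynomial Newton map $\psi(\zeta)=\zeta-G(\zeta)P(\zeta)$ satisfies $P\circ\psi=O(\|P\|^2)$. Since $P$ is a submersion, $\psi(\zeta)$ is within $O(\|P(\zeta)\|^2)$ of a zero of $P$ near $\zeta^0$. Such a zero projects into $\partial K$, so $\Gamma(\pi\psi)\le1+C\|P\|^2$ for some constant $C$. Define the polynomial map

$$\Phi=\big(1-C\|P\|^2\big)\,\pi\psi.$$

Near $\zeta^0$ we have $\Gamma(\Phi)\le1-C^2\|P\|^4\le1$, so $\Phi$ takes values in $K$. Moreover, $\Phi=\pi$ wherever $P=0$.

Let $k^0=\pi(\zeta^0)\in\partial K$. Choose linearly independent columns $Q_1,\dots,Q_p$ that have mean $k^0$ and lie within $1/(3R)$ of $k^0$. For example, take the vertices of a small simplex centered at $k^0$ in the hyperplane through $k^0$ orthogonal to $k^0$. We claim that $\Gamma(Q\lambda)$ is nondecreasing in each component of $\lambda\ge0$.

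For $\lambda\ne0$, let $\chi$ be a subgradient of $\Gamma$ at $Q\lambda$, and put $\bar k=Q\lambda/\sum_i\lambda_i$. Homogeneity gives $\chi\bar k=\Gamma(\bar k)\ge2/3$. Since $\|\chi\|\le R$ and $\|Q_i-\bar k\|\le2/(3R)$, we obtain $\chi Q_i\ge0$ for all $i$. The subgradient inequality proves the claim.

Finally, with $e$ the vector of ones, put

$$f(u)=Q^{-1}\Phi\big(\zeta^0+\eta(2u-e)\big).$$

As $\eta\to0$, the number of variables and the degree bound stay fixed, while $f_i(0)\to1/p$ and $|f_i|\to0$. For small $\eta>0$, the components of $f$ are therefore nearly constant, and $Qf$ maps the cube into $K$. The claim then gives (a). The image of $Qf$ contains the projections of all zeros of $P$ near $\zeta^0$, as required. $\square$

The next theorem identifies the closed convex hulls of the linear images of $\mathcal M$. In its converse part, no convex hull has to be taken.

**Theorem 2.** *For any admissible $b$, direction $\delta b$ and matrix $T$, the closed convex hull of $T\mathcal M$ is nonempty, compact and semialgebraic. Conversely, every nonempty compact convex semialgebraic set $K$ is the closure of $T\mathcal M$ for some program with admissible $b$, some $\delta b$ and some $T$.*

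**Proof.** The set $\mathcal M$ is bounded by [8, Theorem 2]. It is semialgebraic by the Tarski–Seidenberg theorem, because its definition is a first-order formula. Linear images, convex hulls and closures preserve both properties.

For the converse, first let $0$ be interior to $K$, and take $Q^j$ and $f^j$ from Lemma 5. Introduce variables $t_1,\dots,t_J$ subject to

$$0\le t_j\le1,\qquad t_0:=1+\rho-t_1-\dots-t_J\ge0.$$

For each $j$, add a separate network for the components of $f^j$, with $\tau$ replaced by $t_j$. The result is a system.

Let $L^j\in\mathbb R^p$ list the expressions (7) for the components of $f^j$, with their constant terms multiplied by $t_j'$. Every variable is the slack of its own nonnegativity constraint. Hence

$$Tx'=\sum_{j=1}^JQ^jL^j$$

defines a linear map of the marginal derivative.

We show that $T\mathcal M\subseteq K$. Fix the weights. For the variables of the $j$th network, the equations (2) are those of that network alone with $\tau_0=t_j$, except that $\tau'$ is $t_j'$ instead of $1$. Their derivatives are therefore $t_j'$ times those of the network alone. By Lemmas 2 and 3, $L^j=t_j'\lambda^j$ with $0\le\lambda^j\le f^j(u^j)$ for some $u^j$ in the cube. So $Q^j\lambda^j\in K$.

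Now minimize the second least squares sum over the derivatives of the network variables, holding the $t_j'$ fixed. The $j$th network contributes a nonnegative multiple of $(t_j')^2$. Thus $(t_0',\dots,t_J')$ minimizes $\sum_{j=0}^J\bar H_j(t_j')^2$ subject to $\sum_{j=0}^Jt_j'=1$, for some positive $\bar H_j$. All the $t_j'$ are therefore positive. It follows that $Tx'$ is a convex combination of $0$ and the points $Q^j\lambda^j$, and so lies in $K$.

We next show that $T\mathcal M$ is dense in $K$. Fix $j\ge1$ and $\theta\in(0,1)$. Apply Lemma 1 at a point with $t_j/(t_j+t_0)=\theta$, in the following order.

1. List each $t_i$ with $i\ne0,j$, and assign it the pair $0\le t_i\le1$. This gives $t_i'=0$.
2. List $t_j$, with the pair $t_j\ge0$, $t_0\ge0$. This gives $t_j'=\theta$.
3. Treat each network as in Lemma 4.

The heights in the $j$th network are $\theta$ times those in Lemma 4, and the heights in the other networks are zero. So the closure of $T\mathcal M$ contains $\theta Q^jf^j(u)$ for every $u$ in the cube. By Lemma 5(b), it contains $\theta\,\partial K$ for all $\theta\in(0,1)$, and hence it contains $K$.

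A general $K$ can be written as $k^0+YK_0$, where $Y$ is a matrix and $K_0$ is a compact convex semialgebraic set with $0$ in its interior. If $T_0$ is the map constructed for $K_0$, take $Tx'=(t_0'+\dots+t_J')k^0+YT_0x'$. $\square$

## 4. The set of limiting derivatives

Holder et al. [9] obtain marginal derivatives from the central path of an auxiliary program. The same program transfers Theorem 2 to limiting derivatives.

**Lemma 6.** *Let $A$, $b$ and $\delta b$ come from a system whose set of marginal derivatives is $\mathcal M$. Then $b$ is admissible for*

$$\min\{\rho: Ax-\rho\,\delta b=b,\ x\ge0,\ \rho\ge0\},\tag{11}$$

*and this program has $\mathcal L=\{\theta(x',1):0<\theta<1,\ x'\in\mathcal M\}$.*

**Proof.** There is a positive feasible $x$ for all small $\rho\ge0$. The dual slack is $(-yA,\,1+y\,\delta b)$. It can be made positive because $\operatorname{row}(A)$ contains arbitrarily small positive vectors. So $b$ is admissible.

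Complementarity with a positive optimal $x$ forces $y^*=0$, so the optimal dual slack of $\rho$ is $1$. For the weight $(\omega,\theta)$, Eq. (1) shows that the limiting derivative of $\rho$ is $\theta$. On the central path, $x$ is the $\omega$-center of the system at $\rho(\mu)$. By the chain rule, its limiting derivative is $\theta x'$.

The vector $x'$ depends only on the direction of $\omega$. Under the normalization, this direction and $\theta\in(0,1)$ vary independently. $\square$

**Theorem 3.** *For any admissible $b\ne0$ and matrix $T$, the closed convex hull of $T\mathcal L$ is compact, semialgebraic and contains $0$. Conversely, every compact convex semialgebraic set $K$ that contains $0$ is the closure of $T\mathcal L$ for some program with admissible $b\ne0$ and some $T$.*

**Proof.** Compactness and semialgebraicity follow as in Theorem 2, now from [8, Theorem 1]. If $N$ is empty, then (1) gives $\mathcal L=\{0\}$. Otherwise, note that $x^*$ and $s^*$ depend only on the directions of $\omega_B$ and $\omega_N$. With these directions fixed, the derivative in (1) is proportional to $\|\omega_N\|$. Since $b\ne0$, the set $B$ is nonempty, so $\|\omega_N\|$ can tend to $0$ among normalized weights.

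For the converse, apply Lemma 6 to the system in Theorem 2, and let $T$ ignore the last coordinate. The closure of $T\mathcal L$ is $\bigcup_{0\le\theta\le1}\theta K=K$. $\square$

Scheiderer [15] found compact convex semialgebraic sets that are not linear images of spectrahedra. After a translation, Theorems 2 and 3 apply to such a set. Since semidefinite representability is preserved by linear maps, we obtain the following.

**Corollary 1.** *There are programs for which the closed convex hull of $\mathcal M$ has no semidefinite representation. The same is true of $\mathcal L$.*

## 5. The best uniform bounds

In the maximum norm, the smallest constants for which the two theorems of [8] hold are

$$\mathcal L^*=\sup_{z\in\mathcal L}\|z\|_\infty,\qquad \mathcal M^*=\sup_{z\in\mathcal M}\|z\|_\infty.$$

The next lemma rescales the extended network so that $x_0$ determines these constants.

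**Lemma 7.** *Let $f$ be a nearly constant rational polynomial. There is a rational instance with $\mathcal M^*=\max_{[0,1]^\nu}f$, and one with $\mathcal L^*=\max_{[0,1]^\nu}f$. For fixed $d$, both can be constructed in polynomial time.*

**Proof.** Take the extended network with $\tau_0=0$. It has polynomial size for fixed $d$, and Theorem 1 gives $\sup_\omega|x_0'|=\max f$.

By [3], $z'$ is a convex combination of solutions of nonsingular square subsystems of $Fz'=-\gamma$. Cramer's rule and Hadamard's inequality then give an integer $U\ge1$, computable in polynomial time, with $|x_j'|\le U$ for all $j$ and all weights.

Multiplying a slack by a positive constant does not move the center. Multiply every slack other than $x_0$ by $f(0)/U$. Their derivatives are then at most $f(0)\le\max f$ in absolute value, so $\mathcal M^*=\max f$.

Now pass to (11), and rescale the variable $\rho$ by the same factor while keeping the objective value equal to $\rho$. This rescales only the last coordinate of the primal central path. Lemma 6 gives $\mathcal L^*=\max f$. $\square$

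The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding an existential sentence over the reals. It contains NP. Ouaknine and Worrell [13, Theorem 7] showed that it is $\exists\mathbb R$-complete to decide whether a rational polynomial of bounded degree takes a positive value on the unit cube; see also [14, Section 2].

**Theorem 4.** *Consider instances with rational data and admissible $b$.*

(a) *The bounds $\mathcal L^*$ and $\mathcal M^*$ are algebraic numbers. Every positive real algebraic number occurs as a value of each.*

(b) *Given an instance and a rational $r$, deciding whether $\mathcal L^*>r$ is $\exists\mathbb R$-complete. So is deciding whether $\mathcal M^*>r$.*

(c) *Deciding whether some weight gives a specified variable a positive marginal derivative is $\exists\mathbb R$-complete.*

**Proof.** (a) Both bounds are defined by first-order formulas with rational coefficients, so they are algebraic.

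Let $\alpha>0$ have minimal polynomial $P$, and let a dot denote $d/dt$. Choose a rational polynomial $G$ with $G(\alpha)\dot P(\alpha)=1$, and put

$$f_1(t)=t-P(t)G(t)-C\,P(t)^2.$$

Then $f_1(\alpha)=\alpha$ and $\dot f_1(\alpha)=0$, and $\ddot f_1(\alpha)<0$ for a large integer $C$. If $[t_1,t_2]$ is a sufficiently short rational interval around $\alpha$, then $f(u)=f_1(t_1+(t_2-t_1)u)$ is nearly constant and has maximum $\alpha$ on $[0,1]$. Apply Lemma 7.

(b) and (c). Let $f$ be a rational polynomial of bounded degree. By Theorem 1, $f$ is positive somewhere on the cube exactly when $x_0'>0$ for some weight. This proves hardness in (c). For (b), choose an integer $r$ of polynomial size such that $f+r$ is nearly constant. The bounds given by Lemma 7 for $f+r$ exceed $r$ exactly when $\max f>0$.

It remains to prove membership in $\exists\mathbb R$. The optimal partition can be computed in polynomial time. Given the partition, $x^*$, $s^*$ and the minimizer in (1) are characterized by their Lagrange conditions. So the relation between $\omega$ and $D_{\mu^+}x^*$ is an existential formula of polynomial size. This settles the case of $\mathcal L^*$.

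For small $\rho>0$, the support of $x^*(b_\rho,\omega)$ is a fixed set $B'\supseteq B$ [2]. It can be computed in polynomial time, because the breakpoints of a parametric program have polynomial size. As in [9], the points $(x_{B'}^*(b_\rho,\omega),\rho)$ lie on the central path, with weights $(\omega_{B'},1)$, of

$$\min\{\rho:A_{B'}z-\rho\,\delta b=b,\ z\ge0,\ \rho\ge0\}.$$

This program has a positive feasible point. Its optimal face is the bounded optimal face of (LP), with $\rho=0$. So (1) applies after dependent rows are deleted, and it gives $D_{\mu^+}\rho^*>0$. The marginal derivative equals $D_{\mu^+}z^*/D_{\mu^+}\rho^*$ on $B'$ and zero elsewhere. Hence it too is described by an existential formula of polynomial size. $\square$

Parts (a) and (b) concern the maximum norm. The rescaling in Lemma 7 does not make the other coordinates exactly negligible in the Euclidean norm, and we do not settle the corresponding questions for that norm.

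## References

[1] I. Adler, R.D.C. Monteiro, Limiting behavior of the affine scaling continuous trajectories for linear programming problems, Math. Programming 50 (1991) 29–51.

[2] I. Adler, R.D.C. Monteiro, A geometric view of parametric linear programming, Algorithmica 8 (1992) 161–176.

[3] A. Ben-Tal, M. Teboulle, A geometric property of the least squares solution of linear equations, Linear Algebra Appl. 139 (1990) 165–170.

[4] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[5] V. Chonev, Reachability in augmented interval Markov chains, in: Reachability Problems, Lecture Notes in Computer Science, Vol. 11674, Springer, 2019, pp. 79–92.

[6] O. Güler, Limiting behavior of weighted central paths in linear programming, Math. Programming 65 (1994) 347–363.

[7] H. Hironaka, Resolution of singularities of an algebraic variety over a field of characteristic zero I, II, Ann. of Math. 79 (1964) 109–326.

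[8] A.G. Holder, R.J. Caron, Uniform bounds on the limiting and marginal derivatives of the analytic center solution over a set of normalized weights, Oper. Res. Lett. 26 (2000) 49–54.

[9] A.G. Holder, J.F. Sturm, S. Zhang, Marginal and parametric analysis of the central optimal solution, INFOR 39 (2001) 394–415.

[10] S. Junges, J.-P. Katoen, G.A. Pérez, T. Winkler, The complexity of reachability in parametric Markov decision processes, J. Comput. System Sci. 119 (2021) 183–210.

[11] N.E. Mnëv, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, in: Topology and Geometry – Rohlin Seminar, Lecture Notes in Mathematics, Vol. 1346, Springer, 1988, pp. 527–543.

[12] D.P. O'Leary, On bounds for scaled projections and pseudoinverses, Linear Algebra Appl. 132 (1990) 115–117.

[13] J. Ouaknine, J. Worrell, Ultimate positivity is decidable for simple linear recurrence sequences, in: ICALP 2014, Lecture Notes in Computer Science, Vol. 8573, Springer, 2014, pp. 330–341.

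[14] M. Schaefer, D. Štefankovič, Beyond the existential theory of the reals, Theory Comput. Syst. 68 (2024) 195–226.

[15] C. Scheiderer, Spectrahedral shadows, SIAM J. Appl. Algebra Geom. 2 (2018) 26–44.

[16] G.W. Stewart, On scaled projections and pseudoinverses, Linear Algebra Appl. 112 (1989) 189–193.

[17] L. Tunçel, Approximating the complexity measure of Vavasis–Ye algorithm is NP-hard, Math. Programming 86 (1999) 219–223.

[18] S.A. Vavasis, Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Math. Programming 74 (1996) 79–120.
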